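# Concentrated Shrinkage of Threshold Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much branching is needed to eliminate a layer of threshold gates with $n$ variables and $cn$ wires. Call a gate *live* at a leaf of a decision tree if it still depends on at least two variables. For fixed $0<\delta<1/2$, large $c$ and $n\to\infty$, the smallest tree has $2^{n(1-\mu)}$ leaves in the worst case, where

- $\mu=\Theta(\frac{\log c}{c^3})$ if each leaf with $m$ free variables must have at most $\delta m$ live gates,
- $\mu=\Theta(\frac1{c^2})$ if the live gates at such a leaf must take at most $2^{\delta m}$ joint values.

The previous bound was $\mu\ge c^{-O(c)}$ [5]. The second result comes from a shrinkage theorem with exponent $3/2$ and exponentially small failure probability. We also give a bounded-error randomized algorithm that counts the satisfying assignments of depth-2 threshold circuits with $cn$ wires and arbitrary integer weights, in polynomial space and with savings $\Omega(1/c^2)$.

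**Keywords:** threshold circuits, shrinkage, decision trees, satisfiability algorithm

## 1 Introduction

A threshold gate tests a linear inequality on boolean variables. A depth-2 threshold circuit feeds a *layer* of such gates into one more gate, and so generalizes weighted MAX-SAT and 0-1 integer programming. A running time or tree size of $2^{n(1-\mu)}$, up to polynomial factors, is said to have *savings* $\mu$.

Chen and Santhanam [5] analyze clauses and threshold gates by one method, with very different outcomes. They greedily fix all but a $p$ fraction of the variables and track a measure of the instance. For $cn$ clauses, the measure shrinks by a factor $O(p^2)$ on all but a $2^{-\Omega(pn)}$ fraction of the branches. This *concentrated shrinkage* gives savings $\Omega(1/c)$ in polynomial space.

For threshold gates with $cn$ wires, their exponent is barely above 1. They find a set $U$ of $c^{-O(c)}n$ variables such that few gates read two of them, and obtain savings $c^{-O(c)}$ in exponential space. No choice of $U$ does much better. If there is a gate on every dyadic interval of length $2,4,\dots,2^c$, then at least $|U|-n/2^c$ gates read two variables of $U$.

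This example ignores the values of the fixed variables, which may already decide a gate. We therefore ask: *what is the shrinkage exponent of threshold gates, and is their shrinkage concentrated?*

The answer depends on what is measured. A gate is *live* under a restriction if it still depends on at least two variables. A *pattern* is a joint value that the live gates take on some assignment to the free variables. The number of patterns shrinks with exponent $3/2$, with concentration, whatever the weights and however the gates overlap.

**Theorem 1.** *Let a layer of threshold gates have $W$ wires, and let $0<p<1$ and $t\ge0$. With probability at least $1-2e^{-t}$ over a $p$-random restriction, there is a decision tree on the free variables with at most $\exp(32p^{3/2}W+t)$ leaves, each having at most $\exp(9p^{3/2}W+t)$ patterns.*

The expected *number* of live gates is also $O(p^{3/2}W)$ [16], which suggests savings $1/c^2$ for either measure. However, one mildly unlikely event can keep about $c$ gates alive at once, and the two measures give different answers.

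**Theorem 2.** *Fix $0<\delta<1/2$. Let $c$ be a sufficiently large integer, and let $n$ be sufficiently large in terms of $c$. Every layer with $n$ variables and at most $cn$ wires has*

*(a) a decision tree with savings $\Omega(\frac{\log c}{c^3})$ in which each leaf with $m$ free variables has at most $\delta m$ live gates;*

*(b) a decision tree with savings $\Omega(\frac1{c^2})$ in which each leaf with $m$ free variables has at most $2^{\delta m}$ patterns.*

*For infinitely many $n$, there are layers on which all such trees have savings $O(\frac{\log c}{c^3})$ and $O(\frac1{c^2})$, respectively. The hidden constants depend only on $\delta$.*

A larger exponent in Theorem 1 would improve (b), so $3/2$ is optimal. By (a), an algorithm that branches until few gates are live cannot reach savings $1/c^2$. We reach these savings by working with patterns.

**Theorem 3.** *There is a bounded-error randomized algorithm that counts the satisfying assignments of a depth-2 threshold circuit with $n$ variables, at most $cn$ wires ($c\ge1$) and arbitrary integer weights. For input length $N$, it uses space $\mathrm{poly}(N)$ and time $\mathrm{poly}(N)\cdot2^{n(1-\mu)}$, where $\mu=\Omega(1/c^2)$.*

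Here $c$ may grow with $n$. The theorem gives the savings $1/\mathrm{poly}(c)$ asked for in [5], using randomness but only polynomial space.

### 1.1 Related work

Impagliazzo, Paturi and Saks [13] showed that *some* restriction leaves $\Omega(n/c^2)$ variables free and no gate live. The closest work to Theorem 1 is by Kane and Williams [16], who bounded the probability that a *single* gate stays live. Neither result gives an exponentially small failure probability. Our theorem extends the single-gate bound to all gates at once, as Håstad's multi-switching lemma [12] does for CNFs, and we borrow the canonical decision tree from that setting.

Our main tool, Lemma 4, bounds the probability that a random face of the cube meets an intersection of hyperplanes. For one hyperplane it is a relative of O'Neil's theorem [21]. Its proof uses a linear objective and its reverse, an idea from the proof of the upper bound theorem [19].

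Constant savings for depth-2 circuits with $cn$ wires were first obtained in [14], in exponential space. The algorithms of [1, 6, 23] handle larger circuits, with savings that vanish as $n$ grows.

The 2026 refutations of the Exponential Time Hypothesis (see [18]) count solutions of sparse 3-CNFs in subexponential time, even in polynomial space [10]. They beat Theorem 3 when the threshold circuit has an equivalent boolean circuit of size $O(n)$, for instance when its weights have $O(n)$ bits in total. The point of Theorem 3 is unrestricted weights, where two bottom gates already express Subset Sum. For these circuits we know of no earlier polynomial-space algorithm with constant savings. We make no claim about the best running time in exponential space.

### 1.2 Organization of the paper

Section 2 fixes notation. Sections 3, 4 and 5 prove Theorems 1, 2 and 3, respectively. Section 6 lists open questions.

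## 2 Preliminaries

### 2.1 Gates, restrictions and decision trees

A gate $g$ outputs 1 on $x\in\{0,1\}^n$ if $a_g\cdot x\ge b_g$, where $a_g$ and $b_g$ are integral. Its *support* is the set of variables with nonzero weight, and its *fan-in* $f_g\ge1$ is the size of the support. A layer has $W=\sum_g f_g$ wires.

A restriction $\rho\in\{0,1,*\}^n$ has $|\rho|$ free variables and defines a face $Q_\rho$ of the solid cube $[0,1]^n$. A *$p$-random* restriction leaves each variable free with probability $p$, and otherwise gives it a uniform value, independently.

A gate that is not live is a constant or a literal, and remains so under further restriction. Liveness can be tested in polynomial time: check whether the gate is constant, or is made constant by both values of some variable.

We identify the leaves of a decision tree with restrictions. The number of leaves equals $\mathbf E_y[2^{\mathrm{depth}(y)}]$, where $\mathrm{depth}(y)$ is the length of the path followed by a uniform assignment $y$.

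### 2.2 Gates as hyperplanes

Number the gates. Let $\Delta\ge1$ be an integer bounding the absolute values of all subdeterminants of the weight matrix, and put $\varepsilon=1/(4\Delta)$. For the $j$-th gate $g$, let
$$\ell_g(y)=a_g\cdot y-b_g+\varepsilon^j .$$
On boolean points, $\ell_g$ is positive where $g=1$ and negative where $g=0$. For a set $S$ of gates, let $L_S=\{y\in\mathbb R^n:\ell_g(y)=0\text{ for all }g\in S\}$. We say that $S$ *crosses* $\rho$ if $L_S$ meets $Q_\rho$. The empty set always crosses.

**Lemma 1.** *If $S$ crosses $\rho$, then the vectors $a_g$, $g\in S$, restricted to the free coordinates of $\rho$, are linearly independent.*

*Proof.* Otherwise Cramer's rule gives a nontrivial dependency with integer coefficients $|\lambda_j|\le\Delta$. Evaluating it at a point of $L_S\cap Q_\rho$ shows that $\sum_j\lambda_j\varepsilon^j$ is an integer. This sum has absolute value at most $1/3$. It is also nonzero, since its first nonzero term exceeds the sum of the rest in absolute value. This is a contradiction. □

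For a set $B$ of gates and $\sigma\in\{\pm1\}^B$, let $P_\sigma=\{y\in Q_\rho:\sigma_g\ell_g(y)\ge0\text{ for all }g\in B\}$. We call $\sigma$ a *cell* of $B$ in $\rho$ if $P_\sigma\neq\emptyset$. Each boolean point of $Q_\rho$ lies in exactly one $P_\sigma$.

**Lemma 2.** *The number of cells of $B$ in $\rho$ is at most the number of subsets of $B$ that cross $\rho$.*

*Proof.* By Pajor's form of the Sauer–Shelah lemma [22], a family of sign vectors shatters at least as many sets as it has members. Suppose the cells shatter $S$, but $S$ does not cross. By separation, some combination $\sum_{g\in S}\lambda_g\ell_g$ is positive on $Q_\rho$. But it is nonpositive on $P_\sigma$ for a cell with $\sigma_g\lambda_g\le0$ for all $g\in S$, a contradiction. □

### 2.3 Concentration bounds

Besides the Chernoff–Hoeffding bounds, we use Finner's inequality. See [9] for the tail bounds it implies.

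**Lemma 3 ([7]).** *Let $Y_1,Y_2,\dots,Y_M$ be nonnegative functions of independent random variables, each variable being read by at most $k$ of the functions. Then $\mathbf E\prod_jY_j\le\prod_j(\mathbf E\,Y_j^k)^{1/k}$.*

## 3 Concentrated shrinkage

### 3.1 Crossing probabilities

The probability that several gates cross together obeys the bound one would expect for independent gates.

**Lemma 4.** *For every set $S$ of gates and a $p$-random $\rho$,*
$$\Pr[S\text{ crosses }\rho]\le\prod_{g\in S}4p\sqrt{f_g}.$$

*Proof.* Deleting a gate with $4p\sqrt{f_g}>1$ does not decrease the left side and decreases the right side. So assume there is no such gate, and that $m=|S|\ge1$. Discard the variables outside all supports. Let $P$ be the intersection of $L_S$ with the cube, which we may assume nonempty.

For a vertex $v$ of $P$, let $I(v)$ be its set of fractional coordinates. Consider the weight matrix with rows $S$ and columns $I(v)$. Its columns are independent because $v$ is a vertex, and its rows are independent by Lemma 1. Hence $|I(v)|=m$ and this matrix is invertible.

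For each $i\notin I(v)$ there is thus an edge direction at $v$ that moves coordinate $i$ into the cube and changes only coordinates of $I(v)$ besides. Fix a linear objective that is nonconstant along all these directions. Put $s_i^v=+1$ if it decreases along this direction, and $s^v_i=-1$ if it increases.

Now let variable $i$ be free with probability $q_i$, and otherwise uniform. Write $\varphi(q)$ for the probability that $S$ crosses.

*Claim.* We have
$$\varphi(q)=\sum_v\prod_{i\in I(v)}q_i\prod_{i\notin I(v)}\frac{1+s_i^vq_i}{2}.\tag{1}$$
The same identity holds with all signs $s_i^v$ reversed.

*Proof.* If $P\cap Q_\rho$ is nonempty, it is a face of $P$, and the objective has a unique maximizer on it. Vertex $v$ is that maximizer exactly when:

- every $i\in I(v)$ is free;
- every $i$ with $s_i^v=-1$ is fixed to $v_i$;
- every $i$ with $s_i^v=+1$ is free or fixed to $v_i$.

The probability of this event is the summand in (1). Negating the objective reverses all signs. □

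Let $F_i$ be the least fan-in of a gate of $S$ that reads variable $i$, and put $t_i=1/(2\sqrt{F_i})$. Then
$$2p\le t_i\le\tfrac12,\qquad \sum_it_i^2\le\frac m4,\qquad \prod_{i\in I(v)}t_i\ge\prod_{g\in S}\frac1{2\sqrt{f_g}} .$$
The last inequality holds because an invertible matrix has a perfect matching of nonzero entries.

Apply (1) with $q_i=t_i+p$, and its reversed form with $q_i=t_i-p$. Both sums are at most 1, so the sum over $v$ of the geometric means of their terms is at most 1. For $s=\pm1$,
$$(1+s(t_i+p))(1-s(t_i-p))=(1+sp)^2-t_i^2\ge(1+sp)^2e^{-8t_i^2/3}.$$
Here we used $1+sp\ge3/4$, and $1-z\ge e^{-3z/2}$ for $0\le z\le4/9$. Also $(t_i+p)(t_i-p)\ge3t_i^2/4$. Therefore
$$1\ge e^{-m/3}\prod_{g\in S}\frac{\sqrt3}{4\sqrt{f_g}}\cdot\sum_v\prod_{i\notin I(v)}\frac{1+s_i^vp}{2}.$$
By (1), the last sum is $\varphi(p,\dots,p)/p^m$. The lemma follows since $4e^{1/3}/\sqrt3<4$. □

The case of one gate gives the bounds of Kane and Williams in the form we need.

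**Lemma 5 (cf. [16]).** *Under a $p$-random restriction, a gate of fan-in at most $f$ is nonconstant with probability at most $4p\sqrt f$, and live with probability at most $4p^{3/2}f$.*

*Proof.* A nonconstant gate crosses, which gives the first bound. If the gate is live, there are at least two free variables that have a value leaving it nonconstant. So it is live with probability at most $\frac12\cdot f\cdot p\cdot2\cdot4p\sqrt f=4p^2f^{3/2}$. Take the geometric mean of the two bounds. □

### 3.2 The canonical decision tree

Given $\rho$, define a tree $T_\rho$ by processing the gates in order. If the current gate $g$ is live and has at least $5pf_g$ free variables in its support, *expand* it by querying all of them.

At a leaf, a live gate with $u_g$ free variables in its support satisfies
$$2\le u_g<5pf_g.\tag{2}$$
So it belongs to $B=\{g:5pf_g>2\}$. Define the measure
$$Z(\rho)=\sum_{\substack{S\subseteq B\\ S\text{ crosses }\rho}}\ \prod_{g\in S}\sqrt{5pf_g}.$$
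Every term is at least 1, and a set that crosses a leaf of $T_\rho$ also crosses $\rho$. By Lemma 2, at each leaf the live gates have at most $Z(\rho)$ cells, and hence at most $Z(\rho)$ patterns.

**Theorem 4 (Theorem 1 in expectation form).** *For a $p$-random $\rho$, the expected number of leaves of $T_\rho$ is at most $\exp(32p^{3/2}W)$, and $\mathbf E\,Z(\rho)\le\exp(9p^{3/2}W)$.*

Theorem 1 follows by two applications of Markov's inequality.

*Proof.* By Lemma 4,
$$\mathbf E\,Z\le\prod_{g\in B}\bigl(1+4\sqrt5\,p^{3/2}f_g\bigr)\le\exp(9p^{3/2}W).$$

For the tree, first consider one gate of fan-in $f'\le f$, and let $u$ be the number of free variables in its support. Weighting restrictions by $4^u$ changes $p$ into $4p/(1+3p)\le4p$, with normalizing factor $(1+3p)^{f'}$. By Lemma 5,
$$\mathbf E\bigl[2^u\,\mathbf 1(\text{live},\ u\ge5pf)\bigr]\le2^{-5pf}\,\mathbf E\bigl[4^u\,\mathbf 1(\text{live})\bigr]\le2^{-5pf}e^{3pf}\cdot4(4p)^{3/2}f\le32p^{3/2}f.\tag{3}$$

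Answer the queries by a uniform assignment $y$. Fix gates $g_1,\dots,g_k$, in order, and consider the event that exactly these are expanded. Let $N_i$ be the support of $g_i$ minus the supports of $g_1,\dots,g_{i-1}$. On this event, the variables queried for $g_i$ are the free variables of $N_i$.

Condition on $\rho$ and $y$ on $N_1\cup\dots\cup N_{i-1}$. Then $g_i$ becomes a fixed threshold gate on $N_i$, or a constant, while $\rho$ is still $p$-random on $N_i$. So the bounds (3) multiply, and the event contributes at most $\prod_i32p^{3/2}f_{g_i}$ to $\mathbf E[2^{\mathrm{depth}(y)}]$. Summing over all sets of gates gives $\prod_g(1+32p^{3/2}f_g)\le\exp(32p^{3/2}W)$. □

## 4 Gate elimination

In the upper bounds, $p=(\eta/c)^2$ for a small constant $\eta>0$. We choose a set $U$ containing each variable independently with probability $p$, and begin by querying all variables outside $U$. A uniform input then reaches a $p$-random restriction.

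### 4.1 Trees with few patterns

Since $W\le cn$, we have $p^{3/2}W\le\eta pn$. Call $\rho$ *good* if $|\rho|\ge pn/2$, the tree $T_\rho$ has at most $e^{33\eta pn}$ leaves, and $Z(\rho)\le e^{10\eta pn}$. By Theorem 4 and the Chernoff bound,
$$\Pr[\rho\text{ is not good}]\le2e^{-\eta pn}+e^{-pn/8}.\tag{4}$$

*Proof of the upper bound in Theorem 2(b).* If $\rho$ is good, continue with $T_\rho$ and keep its leaves that have at least $pn/4$ free variables. For $\eta$ small in terms of $\delta$, these have at most $2^{\delta pn/4}$ patterns. Everywhere else, query all remaining variables.

For small $\eta$, a good $\rho$ has at most $e^{33\eta pn}2^{pn/4}\le2^{|\rho|-pn/8}$ leaves below it. So the expected number of leaves is at most $2^n(2^{-pn/8}+\Pr[\rho\text{ is not good}])=2^{n-\Omega(pn)}$. Some $U$ attains this bound. □

### 4.2 Trees with few live gates

*Proof of the upper bound in Theorem 2(a).* Fewer than $n/2$ variables are read by more than $2c$ gates. Query these first. At the cost of a factor 2 in the savings, we may then assume that every variable is read by at most $k=2c$ gates, and $W\le2cn$.

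Let $\eta=\delta/128$ and $D=\delta pn/8$. Call a gate *large* if $f_g>c^{5/2}$, and *small* otherwise.

Let $X$ count the large gates that are nonconstant under $\rho$. By Lemma 5, $\mathbf EX\le4pWc^{-5/4}\le8pn\,c^{-1/4}$. Apply Lemma 3 with $Y_g=c^{1/(4k)}$ if the large gate $g$ is nonconstant, and $Y_g=1$ otherwise. This gives
$$\mathbf E\,c^{X/(4k)}\le\exp(c^{1/4}\,\mathbf EX/k)\le e^{8pn/k}.$$
For large $c$, Markov's inequality yields $\Pr[X>D]\le\exp(-\Omega(pn\log c/c))$.

For the small gates we use a version of the deletion method [15]. While more than $D$ small gates are live, choose one of them uniformly and query its free variables. Give up if $r=\lceil n/(2c^{5/2})\rceil$ gates are chosen.

By Lemma 5 and the conditioning used for Theorem 4, a given sequence $g_1,\dots,g_r$ is chosen with probability at most $\prod_i(4p^{3/2}f_{g_i}/D)$. So we give up with probability at most $(4p^{3/2}W/D)^r\le2^{-r}$.

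If we do not give up, the chosen supports cover fewer than $n/2$ variables. There are $\exp(O(n\log c/c^{5/2}))$ sets of fewer than $r$ small gates. For each such set, the probability that $\rho$ has fewer than $pn/4$ free variables outside its supports is at most $e^{-pn/16}$. For large $c$, the union of these events has probability at most $e^{-pn/32}$.

Thus, except with probability $2^{-\Omega(n\log c/c^3)}$, a uniform input reaches a leaf with at least $pn/4$ free variables and at most $2D=\delta pn/4$ live gates. At all other leaves, query the remaining variables. The expected number of leaves is $2^{n-\Omega(n\log c/c^3)}$, and we fix the random choices to attain it. □

### 4.3 Matching lower bounds

About $\sqrt f$ gates determine the sum of $f$ variables on most inputs, as in the approximate parity circuits of [16]. We place such gates at every node of a binary tree.

A *block* consists of $2^h$ variables at the leaves of a complete binary tree. An internal node $\nu$ at depth $j$ covers $f=2^{h-j}$ variables, with sum $s_\nu$. Give it the gates $[s_\nu\ge\theta]$ for all integers $\theta$ with
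$$|\theta-f/2|\le(j+1)\sqrt f+1.$$
This uses $O(2^{h/2})$ wires per variable. Choose $2^h=\Theta(c^2)$ so that it uses at most $c/2$.

Call $\nu$ *typical* for $x$ if $|s_\nu(x)-f/2|\le(j+1)\sqrt f$. In that case the gates with $\theta=s_\nu(x)$ and $\theta=s_\nu(x)+1$ are both present. By Hoeffding's bound, $\nu$ is atypical with probability at most $2e^{-2(j+1)^2}$.

Let $d(x)=2^{j+1}$, where $j$ is the greatest depth of an atypical node, and let $d(x)=1$ if there is none. The block splits into $d(x)$ subtrees, called *pieces*, whose internal nodes are all typical. Moreover,
$$\mathbf E\,d^2\le1+\sum_{j\ge0}8^{j+1}e^{-2(j+1)^2}<3,\qquad\text{so}\qquad\mathbf E\,d<2.$$

Consider a restriction consistent with $x$. Call a node *branching* if both its children cover a free variable. A piece with $u\ge1$ free variables has $u-1$ branching nodes. Every gate at a branching node is symmetric in at least two free variables, so it is constant or live.

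*Proof of the lower bound in Theorem 2(b).* Take $n/2^h$ disjoint blocks. Call $x$ *regular* if it has at most $D_0=4n/2^h$ pieces in total. At least half of all points are regular.

Consider a leaf with $m$ free variables. Let $x,x'$ be points of it with the same pattern, where $x$ is regular. At each branching node $\nu$ in a piece of $x$, the two gates above force $s_\nu(x')=s_\nu(x)$.

In a piece with $u\ge2$ free variables, these sums determine every free variable, except for pairs that are the only two free variables below a branching node. Each such pair has at most two possible values. So a piece with $u$ free variables allows at most $2^{(u+1)/2}$ possibilities, and there are at most $2^{(m+D_0)/2}$ choices of $x'$.

A leaf with at most $2^{\delta m}$ patterns therefore contains at most $2^{(1/2+\delta)m+D_0/2}$ regular points. This is at most a quarter of its points if $m\ge m_0=(D_0/2+2)/(1/2-\delta)$. Hence the leaves with $m<m_0$ cover at least a quarter of the cube. There are at least $2^{n-2-m_0}$ of them, and $m_0=O(n/c^2)$. □

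*Proof of the lower bound in Theorem 2(a).* Let $w=\lfloor c/10\rfloor$. A *superblock* consists of $\lfloor w/4\rfloor$ blocks, and has $F=\Theta(c^3)$ variables with sum $s$. Add the gates $[s\ge\theta]$ for $|\theta-F/2|\le2w$. The total is at most $c$ wires per variable. Take $n/F$ disjoint superblocks.

Call a superblock *stuck* for $x$ if $|s(x)-F/2|\le w$ and it has at most $w$ pieces. The first condition holds with probability $\Theta(w/\sqrt F)=\Theta(c^{-1/2})$. By Chebyshev's inequality, the second fails with probability $O(1/c)$. So for large $c$, all superblocks are stuck for at least $2^nc^{-n/F}$ points.

Let a leaf contain such a point $x$, and consider a superblock with $u\ge2$ free variables. On the leaf, $s$ ranges over an interval of length $u$ containing $s(x)$. So at least $\min(u,w)$ of the added gates are live.

At each branching node of a piece, one of the gates with $\theta=s_\nu(x)$ or $\theta=s_\nu(x)+1$ is live. This gives at least $\max(u-w,0)$ further live gates, for a total of at least $u$.

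Allowing for superblocks with one free variable, a leaf with $m$ free variables has at least $m-n/F$ live gates. If it has at most $\delta m$, then $m\le2n/F$. The tree therefore has at least $2^{n-(n/F)(\log_2c+2)}$ leaves. □

## 5 Sparse depth-2 threshold circuits

A leaf with few patterns may still have many live gates, too many to impose as constraints. We use inclusion–exclusion to pass to small sets of gates, and then count solutions of linear equations.

### 5.1 Counting solutions of one equation

We adapt the polynomial-space Subset Sum algorithm of Bansal, Garg, Nederlof and Vyas [3] to exact counting. We use one result as a black box.

**Theorem 5 ([4]).** *Given read-only random access to $R$ positive integers bounded by $\mathrm{poly}(R)$, a bounded-error randomized algorithm decides whether they are distinct in time $R^{3/2}\mathrm{polylog}(R)$ and space $\mathrm{polylog}(R)$.*

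**Lemma 6.** *The solutions in $\{0,1\}^m$ of an integer linear equation of length $N$ can be counted with bounded error in time $\mathrm{poly}(N)\,2^{m-m/40}$ and space $\mathrm{poly}(N)$.*

*Proof.* Assume $m=2k$, by branching on one variable if necessary. Write the equation as $\alpha(y)=\beta(z)$ with $y,z\in\{0,1\}^k$. Let $\kappa_\alpha=\Pr_{y,y'}[\alpha(y)=\alpha(y')]$, and define $\kappa_\beta$ likewise.

*Claim (cf. [2, 3]).* The function $\alpha$ takes at most $1.5^k/\kappa_\alpha$ values.

*Proof.* Choose one representative $r\in\{0,1\}^k$ for each value. For a colliding pair $(y,y')$, the vector $v=r+y-y'\in\{-1,0,1,2\}^k$ determines $\alpha(r)$, hence $r$ and $y-y'$. The pair is then determined up to its common bits, which lie in positions where $v_i\in\{0,1\}$. So there are at most $(1+2+2+1)^k$ triples $(r,y,y')$. Divide by the number $4^k\kappa_\alpha$ of colliding pairs. □

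Using $2^{k/4}\mathrm{poly}(N)$ samples, we select one of the following two cases so that its condition holds with high probability.

*Case 1: $\max(\kappa_\alpha,\kappa_\beta)\ge2^{-k/4}$.* Then $\alpha(y)-\beta(z)$ takes at most $1.5^k2^{k/4}2^k\le2^{0.92m}$ values. With high probability, a random prime $q$ of size $2^{0.92m}\mathrm{poly}(N)$ divides none of the nonzero values. It then suffices to count solutions modulo $q$, which we do by a Fourier sum as in [17]. For the equation $w\cdot x=b$, the count is
$$\frac1q\sum_{j=0}^{q-1}\zeta^{-jb}\prod_i(1+\zeta^{jw_i}),\qquad\zeta=e^{2\pi\sqrt{-1}/q}.$$
Polynomial precision and polynomial space suffice.

*Case 2: $\kappa_\alpha,\kappa_\beta\le2\cdot2^{-k/4}$.* By Cauchy–Schwarz, $\Pr[\alpha(y)=\beta(z)]\le2\cdot2^{-k/4}$ as well. Let $R=2^{\lceil k/10\rceil}$. We may assume $R\ge N$, since otherwise exhaustive search takes polynomial time.

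Choose a uniform subspace of $\mathbb F_2^k$ of size $R$ and a random prime in $[R^6,2R^6]$. For each pair of cosets, consider the list of $2R$ residues given by $\alpha$ on the first coset and $\beta$ on the second. Test it by Theorem 5, with the error reduced by repetition. If the entries are distinct, the pair of cosets contains no solution. Otherwise, count its solutions in $R^2$ steps.

Two distinct points of a random coset form a uniform distinct pair. The prime divides a given nonzero difference with probability $O(R^{-4})$. So the expected fraction of lists with a repetition is $O(R^2(2^{-k/4}+R^{-4}))=O(R^{-1/2})$. The expected time is $\mathrm{poly}(N)\,2^mR^{-1/2}$, and we abort after a large constant multiple of this bound. □

### 5.2 From cells to equations

The next lemma is the conversion of threshold gates into exact threshold gates [11]. We include the short proof.

**Lemma 7.** *There is an absolute constant $C\ge1$ with the following property. The boolean solutions of an integer linear inequality in $u\ge2$ variables are the disjoint union of the solution sets of at most $u^C$ systems of two linear equations. The systems can be computed in polynomial time.*

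*Proof.* The algorithm of Frank and Tardos [8] gives, in polynomial time, an equivalent inequality with $O(u^3)$-bit coefficients. Unless it is trivial, write it as $a_0+\sum_ia_iz_i\ge2^K$. Here the $z_i$ are literals, $0\le a_i<2^K$ for all $i\ge0$, and $K=O(u^3)$.

Put $r_j=\lfloor a_0/2^j\rfloor+\sum_i\lfloor a_i/2^j\rfloor z_i$. Then $r_K=0$ and $0\le r_j-2r_{j+1}\le u+1$. So the inequality holds exactly when there is a $j$ with $r_j\ge2^{K-j}$ and $r_{j+1}<2^{K-j-1}$, and this $j$ is unique. For each $j$, these conditions allow at most $(u+1)^2$ values of $(r_j,r_{j+1})$. □

We also need the shortened inclusion–exclusion formula of Naiman and Wynn, relative to a face of the cube.

**Lemma 8 (cf. [20]).** *Let $\sigma$ be a cell of a set $B'$ of gates in $\rho$. For every $x\in Q_\rho$,*
$$\mathbf 1[x\in P_\sigma]=\sum_{\substack{S\subseteq B'\\ L_S\cap P_\sigma\ne\emptyset}}(-1)^{|S|}\prod_{g\in S}\mathbf 1[\sigma_g\ell_g(x)<0].$$

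*Proof.* If $x\in P_\sigma$, only $S=\emptyset$ contributes. Otherwise, let $V\ne\emptyset$ index the constraints that $x$ violates, and put $E_g=P_\sigma\cap L_{\{g\}}$ for $g\in V$.

Consider a ray from $x$ that meets $P_\sigma$. Since $Q_\rho$ is convex, its first point in $P_\sigma$ lies in some $E_g$. Beyond that point, all constraints in $V$ hold strictly. So the ray meets $\bigcup_gE_g$ exactly once.

Project centrally from $x$ onto a hyperplane strictly separating $x$ from $P_\sigma$. The images of the $E_g$ are polytopes or empty, have the same intersection pattern as the $E_g$, and cover the convex image of $P_\sigma$. Inclusion–exclusion for the Euler characteristic gives $\sum(-1)^{|S|-1}=1$, summed over the nonempty $S\subseteq V$ with $L_S\cap P_\sigma\neq\emptyset$. So the right side of the lemma is 0. □

### 5.3 A polynomial-space algorithm

**Theorem 6 (Theorem 3 restated).** *The satisfying assignments of a depth-2 threshold circuit with at most $cn$ wires ($c\ge1$) and arbitrary integer weights can be counted with bounded error in polynomial space, with savings $\Omega(1/c^2)$.*

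*Proof.* Apply Section 4.1 to the bottom layer, with $\eta$ a small absolute constant. Choose $U$ and enumerate the assignments outside it. For each resulting $\rho$, alternate steps of exhaustive search on $U$ with steps of the following procedure, and take the first answer.

1. Traverse $T_\rho$. At each leaf $\lambda$, enumerate the cells $\sigma$ of the live gates. On the boolean points of $P_\sigma$, every bottom gate is a constant or a literal. So the top gate agrees there with one linear inequality $J_\sigma$.
2. For each cell, enumerate the sets $S$ of live gates with $L_S\cap P_\sigma\ne\emptyset$.
3. Count the boolean points of $Q_\lambda$ that satisfy $J_\sigma$ and have $\sigma_g\ell_g<0$ for all $g\in S$. Add this count with sign $(-1)^{|S|}$.

The total is correct by Lemma 8. Both enumerations use backtracking, with linear programming to test each extension of a partial sign vector or of a set $S$. They take polynomial space and polynomial time per item.

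In step 3, apply Lemma 7 to each inequality. By (2), this gives at most $\mathrm{poly}(n)\prod_{g\in S}(5pf_g)^C$ systems of equations with disjoint solution sets. Merge each system into one equation of polynomial length, by adding its equations multiplied by powers of a sufficiently large integer. Then apply Lemma 6, repeating it enough times for a union bound over all calls.

A leaf has at most $Z(\rho)$ cells. Every $S$ in step 2 is a subset of $B$ that crosses $\rho$. So the number of equations at a leaf is at most
$$\mathrm{poly}(n)\,Z(\rho)\sum_{\substack{S\subseteq B\\ S\text{ crosses }\rho}}\ \prod_{g\in S}(5pf_g)^C\le\mathrm{poly}(n)\,Z(\rho)^{2C+1}.$$
For good $\rho$ and small enough $\eta$, the procedure therefore takes time at most
$$\mathrm{poly}(N)\,e^{(43+20C)\eta pn}\,2^{|U|-|U|/40}\le\mathrm{poly}(N)\,2^{|U|-pn/160}.$$
Every other $\rho$ costs at most $\mathrm{poly}(N)\,2^{|U|}$. By (4), the expected total time is $\mathrm{poly}(N)\,2^{n-\Omega(pn)}$, where $p=\Theta(1/c^2)$. Aborting after a large constant multiple of this bound keeps the error bounded. □

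Binary search on the top threshold gives the same bounds for the analogue of weighted MAX-SAT. Given weighted linear inequalities with $cn$ nonzero coefficients in total, we can find the maximum satisfiable weight and count the optimal assignments.

## 6 Open questions

Lemma 4 relies on convexity. Does Theorem 1 hold for arbitrary monotone gates, or, with another exponent, for polynomial threshold gates? It is also natural to ask for the optimal savings when several layers are eliminated.

The lower bounds in Theorem 2 concern decision trees only. We do not know whether a polynomial-space algorithm for arbitrary weights can have savings $\Omega(1/c)$, or whether Theorem 3 can be derandomized.
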